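# Testing distribution in deconvolution problems with an unlimited number of components

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random variable $Y$ is observed through $X=Y+Z$, where the law of the noise $Z$ is known. Pommeret's data driven statistic for testing the distribution of $Y$ has a Chi-squared null limit under a condition linking the maximal number $k(n)$ of components to the smallest eigenvalue of their covariance matrix. We remove this condition for the Laguerre, Legendre and Meixner systems: $k(n)$ is arbitrary and may be infinite. It is enough that $X$ has all moments and, in the continuous case, a density in some $L^p$ with $p>1$. Neither assumption can be dropped. In the bounded case the error of the Chi-squared approximation is $O(1/\log\log n)$, this order is optimal, and the critical order of the penalty is $\log n/\log\log n$.

## Contents

1. Introduction
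2. Method
3. Some particular cases
4. Illustrations
5. Appendix: Orthogonal polynomials

## 1. Introduction

Suppose that we observe a sample from

$$X=Y+Z, \tag{1.1}$$

where the signal $Y$ has an unknown density $f$ and the independent noise $Z$ has a known density $g$. The variables may be continuous or discrete. We want to test $H_0:f=f_0$.

Pommeret [11] expands the density of $X$ in the orthogonal polynomials of a reference measure. He selects the number of components among $1,\dots,k(n)$ by Schwarz's rule, an idea due to Ledwina [9]. His main result, Proposition 2.1, states that the selected statistic is asymptotically $\chi^2_1$ under $H_0$ if

$$\frac{\log k(n)}{\lambda_{k(n)}}=o(\log n), \tag{1.2}$$

where $\lambda_k$ is the smallest eigenvalue of the covariance matrix of the first $k$ components. For orthonormal Laguerre polynomials and a bounded null density, (1.2) forces $k(n)=O(\log\log n)$ (see Section 3.1).

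Growth conditions on $k(n)$ are usual for such tests. They appear in [6] and [4] for the test of uniformity. Langovoy treats deconvolution with a bounded dimension in [7] and general statistics with a growing dimension in [8]. For uniformity and Legendre polynomials he allows $k(n)=o((n/\log n)^{1/3})$. Jupp [5], building on [2], uses a rule without an upper bound to test uniformity on a compact manifold. There the components are explicit and already orthonormal under the null. In (1.1) they are orthonormalised with respect to $f_0*g$, which may be irregular and may vanish on a complicated set.

In this paper we show that no condition on $k(n)$ is needed, with no smoothness or positivity assumption on the null density. The problem reduces to bounding the Christoffel–Darboux kernels of the null law at the observations. The classical asymptotics of these kernels [10] require a Szegő-type lower bound on the density; see [14] for a survey and [1] for recent work. We need a bound that holds for all degrees at once and outside a set of probability $o(1/n)$. It is given by a new maximal inequality, Proposition 5.1. Its proof uses the constrained energy problem of Rakhmanov [12] and Dragnev and Saff [3], together with standard devices of harmonic analysis (shifted dyadic grids and the John–Nirenberg counting argument).

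Section 2 contains the main result, and Section 3 applies it to the cases considered in [11]. Section 4 gives convolution models showing that it is sharp. The results on polynomials are proved in the Appendix.

## 2. Method

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. All probabilities are computed under $H_0$, and $P$ denotes the null law of $X$. Let $\mu$ be a reference probability measure with density $m$ and orthonormal polynomials $Q_0,Q_1,\dots$. As in [11], put $\alpha_j=\mathbb E(Q_j(X)m(X))$ and

$$B_k=\Big(\frac1{\sqrt n}\sum_{i=1}^n\big(Q_j(X_i)m(X_i)-\alpha_j\big)\Big)_{1\le j\le k},\qquad T_k=B_k'\Sigma_k^{-1}B_k,$$

where $\Sigma_k=\operatorname{Var}(B_k)$. We assume $\Sigma_1>0$, and use a generalised inverse when $\Sigma_k$ is singular. For $1\le k(n)\le\infty$ and a penalty $a_n$, let

$$S_n=\min\big\{\operatorname*{argmax}_{1\le k\le k(n)}(T_k-ka_n)\big\}.$$

If the maximum is not attained we set $S_n=T_{S_n}=\infty$. The statistic of [11] corresponds to $a_n=\log n$. We consider two situations.

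**(C)** The density $m$ is bounded, positive and $C^1$ on a closed interval $J$, possibly unbounded, and vanishes outside $J$. The derivative of $\log m$ has at most polynomial growth. The law $P$ is carried by $J$ and has a Lebesgue density $h_0\in L^p(dx)$ for some $1<p<\infty$.

**(D)** The measures $\mu$ and $P$ are carried by $\mathbb N$.

By Young's inequality, $h_0\in L^p$ as soon as one of $f_0$ and $g$ is in $L^p$.

**Proposition 2.1.** *Assume (C) or (D), and let $1\le k(n)\le\infty$ be arbitrary.*

*(i) If $X$ has finite moments of all orders and $a_n=\log n$, then under $H_0$ the statistic $T_{S_n}$ converges in distribution to $\chi^2_1$.*

*(ii) For all $n\ge3$, $1\le a_n\le n$ and $2\le R\le n$,*

$$\mathbb P(S_n\ne1)\le\frac{C}{a_n}\Big(\frac{\log n}{\log\log n}+\log R\Big)+n\,\mathbb P(|X|>R). \tag{2.1}$$

*Under (C) the constant depends only on $m$, $p$ and $\|h_0\|_p$. Under (D) it is absolute and the term $\log n/\log\log n$ can be omitted.*

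*Proof.* We first deduce (i) from (ii). Take $R=n^\varepsilon$. The last term of (2.1) tends to zero, so $\limsup\mathbb P(S_n\ne1)\le C\varepsilon$ for every $\varepsilon\in(0,1)$. Since $T_1$ converges to $\chi^2_1$, (i) follows.

To prove (ii), write $a=a_n$ and $\mathbb P_n\phi=n^{-1}\sum_i\phi(X_i)$. Call an integer *dyadic* if it is a power of 2, and let $\mathcal P_k$ be the space of real polynomials of degree at most $k$. For a finite dimensional subspace $\mathcal V$ of $L^2(P)$ with orthonormal basis $(e_j)$, put

$$K[\mathcal V](x)=\sum_je_j(x)^2=\sup\{\phi(x)^2:\ \phi\in\mathcal V,\ \mathbb E\phi(X)^2\le1\}.$$

This function increases with $\mathcal V$ and has mean $\dim\mathcal V$.

*Reduction to the kernels.* Let $\mathcal V_k$ be the span of the functions $Q_jm-\alpha_j$, $1\le j\le k$, and let $(e_j)$ be an orthonormal basis of it. Then

$$T_k=n\sup\{(\mathbb P_n\phi)^2:\ \phi\in\mathcal V_k,\ \mathbb E\phi(X)^2\le1\}=\mathbb P_nK[\mathcal V_k]+U_k, \tag{2.2}$$

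where $U_k=n^{-1}\sum_{i\ne l}\sum_je_j(X_i)e_j(X_l)$. The $e_j$ are centred and orthonormal, so $\mathbb EU_k^2\le2k$.

If $S_n\ne1$, then $T_k>(k-1)a$ for some $k\ge2$. As $T_k$ increases with $k$, we have $T_k>ka/2$ for some dyadic $k\ge2$. By Chebyshev's inequality, the probabilities $\mathbb P(U_k>ka/4)$ sum to at most $32/a^2$ over these $k$. It remains to bound the probability that

$$k^{-1}\mathbb P_nK[\mathcal V_k]>a/4 \tag{2.3}$$

for some dyadic $k$. For a single $k$ this probability is at most $4/a$. Hence the dyadic $k\le k_0$ contribute at most $C\log(2k_0)/a$.

*Large $k$ under (D).* Take $k_0=R$. At each atom of $P$ we have $K[\mathcal V_k](x)\le1/P(\{x\})$. Therefore

$$\mathbb E\Big(\mathbf 1_{X\le R}\sup_{k\ge R}k^{-1}K[\mathcal V_k](X)\Big)\le\frac{R+1}R\le2,$$

and Markov's inequality gives the result.

*Large $k$ under (C).* On $J\cap[-R,R]$, the function $\log m$ and its derivative are bounded by $R^C$. By Jackson's theorem there is a polynomial $v$ of degree at most $R^C$ with $|v-\log m|\le1$ on this interval. Let $d=\lceil2+2\max v^2\rceil$, the maximum being taken over the interval, and put $\pi=(1+v/d)^d$. Then $e^{-2}\le\pi/m\le e^2$ there, and $\deg\pi\le k_0$ for some $k_0\le R^C$. Let

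$$E=\{x\in J:\ |x|\le R,\ h_0(x)\le n^{2/(p-1)}\}.$$

All the observations lie in $E$, except with probability at most $n\mathbb P(|X|>R)+\|h_0\|_p^p/n$. Define

$$K_k^E(x)=\mathbf 1_E(x)\sup\Big\{q(x)^2:\ q\in\mathcal P_k,\ \int_Eq^2\,dP\le1\Big\}. \tag{2.4}$$

Replacing $qm$ by $q\pi$ shows that $K[m\mathcal P_k]\le e^8K^E_{2k}$ on $E$ for $k\ge k_0$. Moreover $\mathcal V_k\subset m\mathcal P_k+\mathbb R$, and adding the constants adds at most one basis vector. Thus

$$K[\mathcal V_k]\le e^8K_{2k}^E+\phi_k^2\quad\text{on }E,\qquad\text{with }\mathbb E\phi_k(X)^2\le1.$$

The sum of $k^{-1}\mathbb P_n\phi_k^2$ over dyadic $k$ has mean at most 2, so it exceeds $a/8$ with probability at most $16/a$. Finally Proposition 5.1, applied with $L=C\log n$, gives

$$\mathbb P\Big(\sup_ke^8k^{-1}\mathbb P_nK^E_{2k}>a/8\Big)\le\frac{C\log n}{a\log\log n}.$$

Adding these bounds proves (2.1). □

**Remark 2.1.** The event bounded in the proof does not involve $k(n)$, so $k(n)$ may even depend on the data. The proof up to the treatment of $k\le k_0$ is valid for any basis. With $k_0=2k(n)$ it already covers (1.2), because $\lambda_k\le\lambda_1$. The difficulty lies in the large values of $k$.

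**Remark 2.2.** Let $\Delta_n=\sup_t|\mathbb P(T_{S_n}\le t)-\mathbb P(\chi^2_1\le t)|$. Suppose that $a_n=\log n$ and $\mathbb E\exp(|X|^c)<\infty$ for some $c>0$. Take for $R$ a power of $\log n$ and apply the Berry–Esseen theorem to $T_1$. This gives $\Delta_n=O(1/\log\log n)$ under (C) and $\Delta_n=O(\log\log n/\log n)$ under (D), uniformly in $k(n)$.

## 3. Some particular cases

### 3.1. Continuous positive case

Let $m(x)=e^{-x}$ on $[0,\infty)$, so that the $Q_j$ are the Laguerre polynomials. Proposition 2.1(i) applies whenever $Y$ and $Z$ have all moments and one of them has a density in $L^p$. This includes the first model simulated in [11], an exponential signal with $\chi^2_1$ noise.

For comparison with (1.2), take $q(x)=x^k-kx^{k-1}$. Then $\int q\,d\mu=0$ and

$$\int_0^\infty q^2e^{-x}dx=k^2(2k-2)!,\qquad\int_0^\infty q^2e^{-2x}dx=4^{-k}k\,(2k-2)!.$$

Hence $\lambda_k\le\|h_0\|_\infty4^{-k}/k$. For bounded $h_0$, condition (1.2) therefore requires $k(n)=O(\log\log n)$.

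On the whole line, (C) also covers the Gaussian reference measure and the Hermite polynomials.

### 3.2. Continuous bounded case

Rescale so that $X\in[0,1]$, and take $m=1$ and the Legendre polynomials. The standing assumption $h_0\in L^2$ of [11] implies (C). Without any further assumption,

$$\mathbb P(S_n\ne1)\le\frac{C\log n}{a_n\log\log n}.$$

So the Chi-squared limit holds for every $k(n)$ as soon as $a_n\log\log n/\log n\to\infty$.

### 3.3. Discrete case

For the geometric reference measure and the Meixner polynomials, it is enough that $Y$ and $Z$ have all moments. This includes the second model of [11], a Poisson signal with geometric noise.

### 3.4. Dependent case

The proof uses only the law of $X$, so $Y$ and $Z$ need not be independent. Suppose that $H_0$ specifies a conditional density $f_0(\cdot\,|Z)$ with $\mathbb E\|f_0(\cdot\,|Z)\|_p<\infty$. Then $h_0\in L^p$ by Minkowski's inequality, and Proposition 2.1 applies as before.

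## 4. Illustrations

We give four convolution models. They show the sharpness of, respectively, the penalty, the rate, the integrability assumption and the moment assumption. In each of them $f_0$ and $g$ do not depend on $n$.

**Proposition 4.1.** *In (i)–(iii) the test uses Legendre polynomials, and $f_0,g$ are supported in $[0,1/2]$.*

*(i) Let $k(n)\ge n$ and $1\le a_n=o(\log n/\log\log n)$. There are $C^\infty$ densities $f_0,g$ with $\limsup\mathbb P(T_{S_n}>\log n)=1$.*

*(ii) Let $k(n)\ge n$, $a_n=\log n$ and $\varepsilon_n=o(1/\log\log n)$. There are $C^\infty$ densities $f_0,g$ with $\Delta_n\ge\varepsilon_n$ for infinitely many $n$.*

*(iii) Let $k(n)=\infty$ and $a_n=\log n$. There are densities $f_0,g$ with $\limsup\mathbb P(T_{S_n}>\log n)=1$.*

*(iv) For the Laguerre test, let $k(n)\ge n$, $a_n=\log n$ and $b\ge1$. There are bounded densities $f_0,g$ with $\mathbb EX^b<\infty$ and $\limsup\mathbb P(T_{S_n}>\log n)>0$.*

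In all four models the rejection is caused by a single observation.

**Lemma 4.1.** *Let $P$ be continuous, $a_n\ge1$ and $P(\mathcal A)\ge\theta/n$. Suppose that for each $x\in\mathcal A$ there is $k\in[k_1,k(n)]$ with $K[\mathcal V_k](x)\ge9nka_n$. Then $\mathbb P(T_{S_n}>k_1)\ge1-e^{-\theta}-\theta/k_1$.*

*Proof.* We may shrink $\mathcal A$ so that $P(\mathcal A)=\theta/n$. Some observation falls in $\mathcal A$ with probability at least $1-e^{-\theta}$.

Given $X_i=x\in\mathcal A$, take the least admissible $k$ and the unit vector $\phi\in\mathcal V_k$ with $\phi(x)=K[\mathcal V_k](x)^{1/2}$. By Chebyshev's inequality, $|n^{-1/2}\sum_{l\ne i}\phi(X_l)|\le\sqrt{ka_n}$ except with conditional probability at most $1/k_1$. In that case (2.2) gives $T_k\ge4ka_n$, so $T_{S_n}\ge T_k-ka_n>k_1$. Summed over $i$, the exceptional events have probability at most $\theta/k_1$. □

*Proof of Proposition 4.1 (i)–(iii).* In the three cases let $\theta_n$ be, respectively,

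$$\Big(\frac{\log n}{a_n\log\log n}\Big)^{1/2},\qquad\max\Big(2\varepsilon_n,\frac1{\log n}\Big),\qquad\log n.$$

We choose $n_1<n_2<\cdots$ inductively, each large enough given the previous ones. At stage $s$ write $n=n_s$. Put $L=\lfloor\log n/(100(s+1)\log\log n)\rfloor$ in (i) and (ii), and $L=\lfloor\log^3n\rfloor$ in (iii). For fixed $s$, both $L/(a_n\theta_n)$ and $L^2/\log n$ tend to infinity with $n$.

Take $V$ and $\eta=L^{-23L}$ from Lemma 5.4. Let $U,U'$ have a fixed $C^\infty$ density supported in $[-1/2,1/2]$, with $U,U',V$ independent. Put $c_s=\frac12-2^{-s-2}$, $d_s=2^{-s-6}$ and

$$Y_s=c_s+d_s\eta U,\qquad Z_s=c_s+d_s(V+\eta U').$$

Let $Y_0$ and $Z_0$ have a $C^\infty$ density supported in $[0,1/4]$. Define $f_0$ and $g$ as the mixtures of the laws of the $Y_s$ and of the $Z_s$, with weights $w_s=(\theta_{n_s}/n_s)^{1/2}$ for $s\ge1$ and $w_0=1-\sum_{s\ge1}w_s$.

In (i) and (ii), the densities of $Y_s$ and $Z_s$ have $C^s$ norm at most $C_s\eta^{-s-1}\le C_sn^{1/4}$. So $f_0$ and $g$ are $C^\infty$ if $n_s$ grows fast enough.

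Fix $s$ and use the coordinate $y=(X-2c_s)/d_s$. Always $|y|\le1/d_s$. If $Y$ and $Z$ both come from stage $s$, which has probability $\theta_n/n$, then $|y-V|\le\eta$. For every other pair of stages not exceeding $s$, we have $y\le-13$.

Let $x$ be within $\eta$ of a value of $V$, and take $q$ and $k$ from Lemma 5.4. By (5.2), $|q(y)|\le(2e^3/d_s)^k$ for $|y|\le1/d_s$. Hence there is an integer $r_s$, depending only on $s$, such that

$$\tilde q(y)=q(y)\big(1-d_s^2(y-x)^2/4\big)^{r_sk}$$

satisfies $|\tilde q|\le e^{-k}$ on $[-1/d_s,-13]$. Also $\tilde q(x)=1$, and

$$\mathbb E\tilde q(y)^2\le\frac{C\theta_n}{nkL}+e^{-2k}+2(2e^3/d_s)^{2k}\sum_{s'>s}w_{s'}\le\frac{C'\theta_n}{nkL}.$$

The last inequality holds because $L^2\le k\le L^{2L}$, provided $n_s$ and then the later $n_{s'}$ are large enough.

Let $k'=(2r_s+1)k$. In (i) and (ii) we have $k'\le n$. Since $m=1$, we have $K[\mathcal V_{k'}]=K[\mathcal P_{k'}]-1$. At the point $2c_s+d_sx$ this is at least $nkL/(C'\theta_n)-1$, which exceeds $9nk'a_n$ for $n_s$ large. Lemma 4.1 now gives

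$$\mathbb P(T_{S_n}>\log n)\ge1-e^{-\theta_n}-\theta_n/L^2\qquad(n=n_s).$$

In (i) and (iii) the right side tends to 1. In (ii) it is equivalent to $\theta_n$, while $\mathbb P(\chi_1^2>\log n)=o(\theta_n)$. □

*Proof of Proposition 4.1 (iv).* Let $\varepsilon=1/(4b)$ and $n_{s+1}=n_s^3$, with $n_1$ large. Let $g$ be uniform on $[0,1]$. Put $f_0(y)=c/(yn_s\log n_s)$ on $[n_s^\varepsilon,n_s^{2\varepsilon}]$, where $c$ is a small constant, and spread the remaining mass uniformly on $[0,1]$. Block $s$ has mass $c\varepsilon/n_s$, so $\mathbb EX^b<\infty$. For $n=n_s$ and $y\ge n^\varepsilon/2$ we have $h_0(y)\le2c/(yn\log n)$.

Let $\Theta_d$ be the Chebyshev polynomial of degree $d$. For large $x$ put $d=\lceil x\rceil$, $u=(y-x)/(40x)$ and

$$\phi_x(y)=(y/x)^de^{x-y}\Big(\frac{\Theta_{2d+1}(u)}{(2d+1)u}\Big)^2.$$

The factor $(y/x)^de^{x-y}$ is bounded on $[0,\infty)$, is at least $e^{-1}$ on $[x,x+1]$, and is at most $e^{-x/6}$ on $[0,x/2]$. The squared factor is at most $\min(1,400/(y-x)^2)$ on $[0,41x]$ and at least $1/2$ on $[x,x+1]$. For $y\ge41x$, (5.2) gives $\phi_x(y)\le(y/x)^{5d}e^{x-y}\le e^{-y/4}$. Thus $0\le\phi_x\le C$, and $\int_0^\infty\phi_x\,dy$ lies between two positive constants.

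Choose $\gamma\le C$ so that $\phi=\phi_x-\gamma\phi_{2x}$ has integral zero. Then $\phi-\mathbb E\phi(X)\in\mathcal V_k$ with $k=5\lceil2x\rceil$, and $\phi(x)\to1$. For $x\in\mathcal A=[n^\varepsilon,n^{2\varepsilon}+1]$ we have $k\le n$ and

$$\mathbb E\phi(X)^2\le Ce^{-x/3}+\frac{Cc}{xn\log n}.$$

So $K[\mathcal V_k](x)\ge9nk\log n$ when $c$ is small and $n$ is large. Apply Lemma 4.1 with $\theta=c\varepsilon$ and $k_1=n^\varepsilon$. □

## 5. Appendix: Orthogonal polynomials

Here $C$ and $c$ are positive absolute constants, $L$ exceeds a large absolute constant, and $\psi=L/\log L$. The Chebyshev polynomials are defined by $\Theta_d(\cos t)=\cos dt$.

We use the following classical inequalities for $u\in\mathcal P_d$, $d\ge1$. The bounds on Legendre polynomials in [15, Chapter VII] give, for a bounded interval $I$,

$$u(x)^2\le\frac{(d+1)^2}{|I|}\int_Iu^2\ \text{ on }I,\qquad u(x)^2\le\frac{Cd}{|I|}\int_Iu^2\ \text{ on the middle half of }I. \tag{5.1}$$

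If $|u|\le1$ on $[-1,1]$, the inequalities of Markov and Chebyshev state that

$$|u'|\le d^2\ \text{ on }[-1,1],\qquad|u(y)|\le(2|y|)^d\ \text{ for real }|y|\ge1. \tag{5.2}$$

**A maximal inequality.** Recall the kernel $K_k^E$ defined in (2.4).

**Proposition 5.1.** *Let $E$ be a Borel subset of an interval of length $\ell$. Suppose that on $E$ the law $P$ has a density bounded by $e^L/\ell$. Then, for $0<a\le n\le e^L$,*

$$\mathbb P\Big(\sup_{k\ge1}k^{-1}\mathbb P_nK_k^E>a\Big)\le\frac{CL}{a\log L}.$$

By an affine change of variable we assume $E\subset[0,1)$. Let $\nu$ be the restriction of $P$ to $E$, and put $\kappa_k=K_k^E/k$ and $M=\sup_k\kappa_k$. The proof uses three lemmas. The first is a version of the constrained energy problem of [12] and [3].

**Lemma 5.1.** *If $\beta\nu(E)>1$, there are a probability measure $\sigma\le\beta\nu$ and a constant $\gamma$ such that $G(z)=\gamma+\int\log|z-y|\,d\sigma(y)$ is nonnegative on $\mathbb C$ and $\nu(G>0)\le1/\beta$.*

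*Proof.* The densities of the probability measures $\sigma\le\beta\nu$ form a weakly compact subset of $L^2[0,1]$. The functional $\iint\log|x-y|\,d\sigma\,d\sigma$ is weakly continuous on this set, since its kernel is square integrable. Let $\sigma$ maximise it, and choose $\gamma$ so that the minimum of $G$ on the support of $\sigma$ is 0.

The function $G$ is continuous, is harmonic off the support, and tends to $+\infty$ at infinity. Hence $G\ge0$.

For each $\varepsilon>0$ we have $\sigma(G<\varepsilon)>0$. If $(\beta\nu-\sigma)(G>2\varepsilon)$ were positive, moving a little mass from the first set to the second would increase the functional. So $\sigma=\beta\nu$ on $\{G>0\}$, and $\beta\nu(G>0)\le1$. □

**Lemma 5.2.** *Let $\sigma$ and $G$ be as in Lemma 5.1, with $\beta\le e^{2L}$. For all $k\ge1$, $q\in\mathcal P_k$ and $z\in\mathbb C$,*

$$|q(z)|^2\le Ck\psi\,e^{24kG(z)}\int q^2\,d\sigma.$$

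*Proof.* By the maximum principle for $\log|q|^2-24kG$ off $[0,1]$, it is enough to consider $z=x\in[0,1]$. Normalise so that $\int q^2d\sigma=1/(12k)$, and put $A=|q(x)|$. We may assume $A^2\ge C_1\psi$, where $C_1$ is a large constant.

Let $u(y)=\pm q(y)\Theta_{2k}(y-x)$, with the sign chosen so that $u(x)=A$. This polynomial has degree $d\le3k$ and satisfies $\int u^2d\sigma\le1/(12k)$. It has a real zero within $1/k$ of $x$ on each side.

Let $\Gamma$ be the Green function with pole $x$ of the domain $\Omega=\{|u|>1\}\cup\{\infty\}$, extended by zero outside $\Omega$. We use two properties of Green functions [13, Section 4.4]: they are symmetric, and they can only increase under meromorphic maps between domains.

*Lower bound for $\int\Gamma\,d\sigma$.* The Green function of $\Omega$ with pole at infinity is $d^{-1}\log|u|$. By symmetry, $\Gamma(\infty)=d^{-1}\log A$. The function $\Gamma(y)+\log|y-x|$ is subharmonic on $\mathbb C$ and harmonic off $\partial\Omega$, and it equals $\log|y|+\Gamma(\infty)+o(1)$ at infinity. By the Riesz representation there is a probability measure $\omega$ on $\partial\Omega$ with

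$$\Gamma(y)+\log|y-x|=\Gamma(\infty)+\int\log|y-\zeta|\,d\omega(\zeta).$$

Integrating against $\sigma$ and using $G\ge0$, we get

$$\int\Gamma\,d\sigma+G(x)=\Gamma(\infty)+\int G\,d\omega\ge\frac{\log A}{3k}. \tag{5.3}$$

*Upper bound for $\int\Gamma\,d\sigma$.* Since $u$ maps $\Omega$ into the exterior of the unit disc,

$$\Gamma(y)\le\log\Big|\frac{Au(y)-1}{u(y)-A}\Big|\qquad(y\in\Omega).$$

Let $\Omega'$ be the component of $\{|u-A|<A/2\}$ containing $x$. The last inequality gives $\Gamma\le\log3A$ on $\partial\Omega'$. By the maximum principle the same bound holds everywhere outside $\Omega'$.

The set $\Omega'\cap\mathbb R$ is an interval. Indeed, $\Omega'$ is symmetric about $\mathbb R$, so two of its real points are joined in $\Omega'$ by a path in the closed upper half-plane. This path and its mirror image enclose the segment between the two points, and the maximum principle applies to $u-A$.

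Because of the two zeros of $u$, it follows that $\Omega'$ lies in the plane slit along $\{y\in\mathbb R:|y-x|\ge1/k\}$. At its real points, the Green function of this slit plane with pole $x$ is at most $\log(2/(k|y-x|))$. The maximum principle in $\Omega'$ then gives, for real $y$,

$$\Gamma(y)\le\mathbf 1_\Omega(y)\log3A+\mathbf 1_{\Omega'}(y)\log\frac2{k|y-x|}.$$

By Chebyshev's inequality, $\sigma(\Omega)\le1/(12k)$ and $\sigma(\Omega')\le1/(3kA^2)$. The density of $\sigma$ is at most $e^{3L}$. So, with $t=e^{-3L}/(3kA^2)$,

$$\int_{\Omega'}\log\frac2{k|y-x|}\,d\sigma\le\sigma(\Omega')\log\frac2{kt}+2te^{3L}\le\frac{3L+2+\log6A^2}{3kA^2}.$$

*Conclusion.* Inserting these bounds in (5.3) gives

$$\log A\le3kG(x)+\frac14\log3A+\frac{3L+2+\log6A^2}{A^2}.$$

The middle term is at most $\frac12\log A$. The last term is at most $\frac14\log A$, because $A^2\ge C_1\psi$ and $\psi\log\psi\ge L/2$. Hence $\log A\le12kG(x)$. □

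On $\{G=0\}$, Lemma 5.2 gives $M\le C\beta\psi$. Take $\beta=t/(C\psi)$. By Lemma 5.1,

$$P(M>t)\le C\psi/t\qquad(0<t\le e^{2L}). \tag{5.4}$$

When $\beta\nu(E)\le1$ this bound is trivial, since $M=0$ off $E$.

The bound (5.4) controls each observation separately. To control their average, we show that $\kappa_k(x)$ is dominated by a supermartingale at all but a few dyadic $k$.

**Lemma 5.3.** *Assume $\nu(E)>e^{-2L}$. There are a set $E^*$ with $P(E^*)\le11e^{-2L}$ and functions $\xi_k\ge0$, indexed by the dyadic $k\ge L$, with the following properties.*

*(a) The sequence $(\mathbb P_n\xi_k)_k$ is a supermartingale with mean at most 2.*

*(b) For each $x\notin E^*$, the inequality $\kappa_k(x)\le C\xi_k(x)+C$ fails for at most $CL^9$ of these $k$.*

*Proof.* Take $\sigma$ and $G$ from Lemma 5.1 with $\beta=e^{2L}$. Put $\tau=\sigma+dx$ and $\tilde\nu=\nu+e^{-2L}dx$. The density of each of these two measures varies by a factor of at most $e^{4L}$.

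*Rough intervals.* Let $\mathcal D$ be the grid of dyadic subintervals of $[0,1)$. Let $\mathcal D'$ be the grid obtained by repeatedly halving $[-2/3,1/3)$ and $[1/3,4/3)$. For intervals of a given length, the endpoints of the two grids are at least one third of that length apart.

Let $N=2^s$ be the least dyadic integer not smaller than $L^4$. The *pieces* of a grid interval $I$ are its $N$ equal subintervals. Call $I$ *rough* if, for $\theta=\tau$ or $\theta=\tilde\nu$, some piece $I'$ has $t_{I'}:=N\theta(I')/\theta(I)\notin[1/2,2]$.

The $t_{I'}$ have mean 1. Therefore

$$|I|\log\frac{\theta(I)}{|I|}-\sum_{I'}|I'|\log\frac{\theta(I')}{|I'|}=\frac{|I|}N\sum_{I'}(t_{I'}-1-\log t_{I'}).$$

The right side is nonnegative, and it is at least $|I|/(6N)$ if $\theta$ makes $I$ rough. Sum over the grid intervals $I$ contained in a given interval $I_0$ of the same grid. The left side telescopes along each class of generations modulo $s$, so the sum is at most $4sL|I_0|$. Hence

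$$\sum_{I\subset I_0,\ I\text{ rough}}|I|\le48NsL\,|I_0|\le L^6|I_0|.$$

Let $\mathcal N(x)$ be the number of rough intervals of one grid that contain $x$. Iterating the last bound over chains of $j$ nested intervals gives $\int\binom{\mathcal N}j\,dx\le2L^{6j}$. So $\int(1+L^{-6}/2)^{\mathcal N}dx\le4$, the integrals being taken over the union of the grid. Thus the points lying in more than $L^8$ rough intervals of the two grids have Lebesgue measure at most $e^{-3L}$.

Let $E^*$ be the set of $x\in E$ such that $G(x)>0$, or $x$ lies in more than $L^8$ rough intervals, or $x$ lies in a grid interval with $\nu(I)\le3e^{-2L}|I|$. Each of the first two conditions has probability at most $e^{-2L}$. The third has probability at most $9e^{-2L}$, as one sees by summing over the maximal such intervals.

*The supermartingale.* For dyadic $k\ge L$, let $I_k(x)$ be the largest interval of $\mathcal D$ that contains $x$ and satisfies $\tau(I)\le L/k$. These intervals form a finite partition of $[0,1)$, which is refined as $k$ grows. Put

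$$\xi_k(x)=\mathbf 1_E(x)\frac{\tau(I_k(x))}{\nu(I_k(x))}.$$

By the additivity of $\tau$, this is a $P$-supermartingale for the filtration generated by the sets $E\cap I_k(x)$. Its mean is at most $\tau([0,1))=2$. Independence gives (a) for the product filtration.

*Regular degrees.* Off $E$ we have $\kappa_k=0$, so fix $x\in E\setminus E^*$. Write $I=I_k(x)$. Let $\hat I$ be its parent, and let $I_1\ni x$ be the interval of $\mathcal D'$ with the same length as $I$. Call $k$ *regular* if none of $I$, $\hat I$, $I_1$ is rough.

We have $\tau(I)\le L/k<\tau(\hat I)\le2e^{4L}\tau(I)$. So a given $I$ occurs for at most $CL$ dyadic $k$, and at most $CL^9$ dyadic $k$ are not regular. It remains to prove the inequality in (b) for regular $k$.

Since $\hat I$ is not rough, $L/(4k)\le\tau(I)\le L/k$. One of $I$ and $I_1$, say $I_2$, contains $[x-\rho,x+\rho]$, where $\rho=|I|/8$. The intersection $I\cap I_1$ contains at least $N/4$ pieces of each interval. So their masses differ by a factor of at most 8, both for $\tau$ and for $\tilde\nu$. Using also $x\notin E^*$, we find that every piece $I'$ of $I_2$ satisfies

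$$\sigma(I')\le\frac{16\,\tau(I)}N,\qquad\frac{\nu(I)}{32N}\le\nu(I')\le\frac{22\,\nu(I)}N. \tag{5.5}$$

As $G(x)=0$, the mean of $G$ on the circle $|z-x|=\rho$ equals $\int_0^\rho\sigma([x-t,x+t])\,dt/t$. The mass $\sigma([x-t,x+t])$ is at most $C\tau(I)t/|I|$ for $t\ge|I|/N$, and at most $C\tau(I)/N$ for smaller $t$. For $t\le e^{-3L}|I|$ we use instead the bound $2te^{3L}$. Since $|I|\le\tau(I)$, the mean is at most

$$C\tau(I)+CL\tau(I)/N+2|I|\le CL/k.$$

The function $G$ is nonnegative and subharmonic, so $G\le CL/k$ on the disc $|z-x|\le\rho/2$.

Now let $q\in\mathcal P_k$ with $\int q^2d\nu\le1/k$. By Lemma 5.2, $|q|\le e^{CL}$ on that disc. By Cauchy's estimates, the Taylor polynomial $u$ of $q$ at $x$, of some order $d\le CL$, satisfies $|q-u|\le1/L$ on $[x-\rho/4,x+\rho/4]$.

Let $I_3$ be the union of the pieces of $I_2$ contained in this last interval. Then $|I_3|\ge|I|/20$, and $x$ lies in the middle half of $I_3$. The total variation of $u^2$ on $I_3$ is at most $2d\sup_{I_3}u^2$. The first inequality in (5.1) and $N\ge L^4$ give

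$$\sum_{I'\subset I_3}|I'|\inf_{I'}u^2\ge\Big(1-\frac{40d(d+1)^2}N\Big)\int_{I_3}u^2dy\ge\frac12\int_{I_3}u^2dy.$$

By (5.5) and the second inequality in (5.1),

$$q(x)^2=u(x)^2\le\frac{CL}{\nu(I)}\int_{I_3}u^2d\nu\le\frac{CL}{\nu(I)}\Big(\frac2k+\frac{44\,\nu(I)}{L^2}\Big)\le C\xi_k(x)+C.$$

The supremum of the left side over $q$ is $\kappa_k(x)$, which proves (b). □

*Proof of Proposition 5.1.* We may assume $a\ge\psi$. We may also assume $\nu(E)>e^{-2L}$, since otherwise the sample meets $E$ with probability at most $1/n\le1/a$. As $K_k^E$ increases with $k$, it suffices to bound the probability that $\mathbb P_n\kappa_k>a/2$ for some dyadic $k$.

Put $t=na/80$. By (5.4) and Lemma 5.3, all the observations lie in $H=\{M\le t\}\setminus E^*$, except with probability at most $C\psi/a$.

Let $W_k(x)=\kappa_k(x)$ if $x\in H$ and either $k<L$ or the inequality of Lemma 5.3(b) fails. Let $W_k(x)=0$ otherwise. With the convention $\xi_k=0$ for $k<L$, we have

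$$\kappa_k\le C\xi_k+C+W_k\quad\text{on }H.$$

By the maximal inequality for nonnegative supermartingales, $\sup_k\mathbb P_n(C\xi_k+C)$ exceeds $a/4$ with probability at most $C/a$.

Next, $0\le W_k\le t$ and $\mathbb EW_k\le(k+1)/k\le2$. By Lemma 5.3(b) and (5.4),

$$\sum_{k\text{ dyadic}}\mathbb EW_k\le CL^9\,\mathbb E\min(M,t)\le CL^{11}.$$

Chernoff's bound for sums of independent variables in $[0,t]$ gives

$$\mathbb P(\mathbb P_nW_k\ge a/4)=\mathbb P\Big(\sum_iW_k(X_i)\ge20t\Big)\le\Big(\frac{4e\,\mathbb EW_k}a\Big)^{20}\le\frac{C\,\mathbb EW_k}{a^{20}}.$$

The sum over dyadic $k$ is at most $CL^{11}a^{-20}$. This is at most $C/a$, because $a\ge\psi$. □

**An extremal distribution.** The last lemma, used in Section 4, shows where the factor $1/\log\log n$ comes from.

**Lemma 5.4.** *Let $L$ be a large integer and $\eta=L^{-23L}$. There is a random variable $V$, taking finitely many values in $[-1+\eta,1-\eta]$, with the following property. For each $x$ within $\eta$ of a value of $V$, there are $k\in[L^2,L^{2L}]$ and $q\in\mathcal P_k$ such that*

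$$q(x)=1,\qquad\max_{[-1,1]}|q|\le e^{3k},\qquad\mathbb E\max_{|y-V|\le\eta}q(y)^2\le\frac C{kL}.$$

*Proof.* Put $\Lambda=L^{10}$, $\delta=(4\Lambda)^{-L}$, $A=[\Lambda-\delta,\Lambda+\delta]$ and

$$F(y)=\Lambda+2\Lambda(1-y/\Lambda)^2\Theta_L(y).$$

By (5.2), $F(A)\subset A$. On $[-1,1]$ we have $|F|\le4\Lambda$, and hence $|F'|\le C\Lambda L^2$ and $|F''|\le C\Lambda L^4$.

At the $L+1$ extremal points of $\Theta_L$, the values of $F$ are alternately above $2\Lambda$ and below $-\Lambda/2$. If $y\in[-1,1]$ and $F(y)\in[-1,\Lambda+1]$, then $|\Theta_L(y)|\le0.6$, so $|\Theta_L'(y)|\ge0.8L$. At such a point $|F'(y)|\ge\Lambda$, and $F'$ has the sign of $\Theta_L'$. Hence $F$ has $L$ inverse branches $\varphi_1,\dots,\varphi_L:[-1,\Lambda+1]\to[-1,1]$, with

$$c/(\Lambda L^2)\le|\varphi_j'|\le1/\Lambda.$$

Their ranges are separated by extremal points, so they are at least $cL^{-2}$ apart.

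For a word $\mathbf j=(j_1,\dots,j_i)$ put $\varphi_{\mathbf j}=\varphi_{j_1}\circ\dots\circ\varphi_{j_i}$. If $i\le L$, the interval $\varphi_{\mathbf j}(A)$ contains the $\eta$-neighbourhood of $\varphi_{\mathbf j}(\Lambda)$. Let $V=\varphi_{\mathbf j}(\Lambda)$, where the length of $\mathbf j$ is uniform on $\{2,\dots,L\}$ and its letters are independent and uniform.

Fix $x\in\varphi_{\mathbf j}(A)$, with $\mathbf j$ of length $i$. Let $F_l$ be the $l$-th iterate of $F$, and write $x_l=F_l(x)$ and $y_l=F_l(y)$. Define

$$q(y)=\frac{y_i}{x_i}\cdot\frac{y_i-x_i}{(y-x)F_i'(x)}=\frac{y_i}{x_i}\prod_{l=0}^{i-1}r_l(y),\qquad r_l(y)=\frac{F(y_l)-F(x_l)}{(y_l-x_l)F'(x_l)}.$$

Then $q(x)=1$ and $\deg q\le k:=2(L+2)^i\le2e^2L^i$.

If $v\ge4\Lambda$ and $|y|\le v$, then $|F(y)|\le\frac12(2v)^{L+2}$. By induction, $|F_i|\le(8\Lambda)^{(L+2)^{i-1}}\le e^k$ on $[-1,1]$. Since $|x_i|\ge1$ and $|F_i'(x)|\ge1$, (5.2) gives $|q|\le k^2e^{2k}\le e^{3k}$ there.

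Now let $y\in\varphi_{\mathbf j'}(A)$, with $\mathbf j'$ of length $i'$, and put $i_*=\min(i,i')$. The factors of $q$ obey the following bounds.

- For $l<i_*$, the mean value theorem gives $|r_l|\le CL^2$.
- If in addition $l<i_*-1$ or $i'=i$, then $|y_{l+1}-x_{l+1}|\le2$. When $j'_{l+1}=j_{l+1}$ we get $|y_l-x_l|\le2/\Lambda$, so $|r_l|\le1+CL^4/\Lambda$. For the other letters, $|r_l|\le CL^2/\Lambda$. The squares of these bounds have average at most $L^{-1}(1+L^{-1})$ over the letter $j'_{l+1}$.
- For $i'\le l<i$, both $y_l$ and $y_{l+1}$ lie in $A$, so $|r_l|\le2/\Lambda$.
- The factor $|y_i/x_i|$ is at most 2 if $i'\le i$, and at most $2/\Lambda$ if $i'>i$.

Multiply these bounds and average over the words $\mathbf j'$ of length $i'$. The average of $\max_{\varphi_{\mathbf j'}(A)}q^2$ is at most

$$\begin{cases}4eL^{-i}&\text{if }i'=i,\\ CL^{5-i}\Lambda^{-2}&\text{if }i'>i,\\ CL^{5-i'}(2/\Lambda)^{2(i-i')}&\text{if }i'<i.\end{cases}$$

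The last two quantities are at most $L^{-i-1}$. Averaging over $i'$ gives the bound $CL^{-i-1}\le C'/(kL)$. □
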